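# A Short Derivation of the Influence Function of the Capped Asymmetric Elastic Net Support Vector Machine

Claude

*Autonomous unpublished manuscript*

The main theorem of Qi and Yang on the capped asymmetric elastic net support vector machine (CaENSVM) is a formula for its influence function. Their proof, like later proofs for related losses, differentiates an optimality equation that contains discontinuous subgradients. In this paper, we solve that equation for its discontinuous part instead. The formula then follows from one identity and dominated convergence, under the original hypotheses. The argument also settles the meaning of the correction term in the formula. It is the derivative of an integral, and an example shows that the derivative cannot in general be passed pointwise to the subgradients. Finally, we replace the case analysis behind the Bayes rule of the CaENSVM by a reflection argument.

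## 1. Introduction

Capping the loss is a common way to protect a support vector machine (SVM) against outliers, and the influence function of Hampel [1] is a standard measure of that protection. Qi and Yang [2] introduced the CaENSVM and gave a formula for its influence function [2, Theorem 1]. The difficulty is that the loss is nonconvex and its derivative jumps at up to three points.

One line of work deals with convex losses. Christmann and Steinwart [3] treated smooth losses by the implicit function theorem. Later, Christmann and Van Messem [4] used Bouligand derivatives for nonsmooth regression losses. Koo et al. [5] computed the curvature created by the kink of the hinge loss when the features have densities. These results do not cover a capped loss under an arbitrary distribution.

Another line of work differentiates the Karush–Kuhn–Tucker (KKT) equation with respect to the contamination level. Qi and Yang [2] took this route, and Du and Yang [6, 7] recently followed it for other bounded elastic net losses. The calculation is brief, but it presupposes that the subgradients can be differentiated, both under the integral sign and at the contaminating point. It then bounds the resulting correction term on the ground that a bounded continuous function has a bounded derivative, which is not true in general.

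We start from the same KKT equation and show that none of these steps is needed. We split the subgradient into a continuous function and a step function, a classical device for M-estimators (see Jurečková and Sen [8]), and solve for the step part. The contributions are the following:

(i) We prove the influence function formula from a single identity (Theorem 1). No subgradient is differentiated, and the existence of the correction term is a conclusion. We assume no density, no uniqueness of minimizers, and no second-order condition.

(ii) We deduce the accompanying bound and the statement as printed in [2] (Corollaries 1 and 2). An example shows that two stronger readings of those statements are false.

(iii) We give a short proof of the Bayes rule [2, Theorem 2] by adapting an argument of Lin [9].

Section 2 fixes the notation and recalls the KKT conditions. Section 3 contains the proofs, Section 4 gives the example, and Section 5 concludes.

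## 2. Background

Throughout, $x\in\mathbb R^p$ is an instance, $y\in\{+1,-1\}$ is its label, and $z=yx$. Thus $zz^T=xx^T$.

### 2.1. SVM with CaEN Loss

Fix $\tau,\theta\in[0,1]$ and $s,c>0$. The CaEN loss is

$$
l(u)=\min\big(l_{aEN}(u),s\big),\qquad
l_{aEN}(u)=\begin{cases}\frac{\theta}{2}u^2+(1-\theta)u,&u\ge0,\\[2pt] \tau\left(\frac{\theta}{2}u^2-(1-\theta)u\right),&u<0.\end{cases}\tag{1}
$$

Let $u_1<0<u_2$ solve $l_{aEN}(u)=s$. We call $k_1=u_1$, $k_2=0$, and $k_3=u_2$ the *kinks*. If $\tau=0$, we put $u_1=-\infty$ and omit the first kink and the terms attached to it.

As in [2, (27) and (36)], $\nabla l(u)$ is the closed interval between the one-sided derivatives $l'_-(u)$ and $l'_+(u)$, and

$$
\nabla^2l(u)=\begin{cases}\tau\theta,&u_1<u<0,\\ \theta,&0<u<u_2,\\ 0,&u<u_1\text{ or }u>u_2.\end{cases}\tag{2}
$$

The steepest slopes of $l$ on the two half-lines occur at $u_1$ and $u_2$. Their squares are $\tau^2(1-\theta)^2+2\tau\theta s$ and $(1-\theta)^2+2\theta s$, so $l$ is Lipschitz with constant $M=\theta u_2+1-\theta$.

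For a distribution $\mathcal G$ of $(x,y)$, the linear CaENSVM solves

$$
\min_w\ \frac1{2c}\|w\|^2+\int l(1-z^Tw)\,\mathrm d\mathcal G.\tag{3}
$$

The objective is continuous and coercive, so a minimizer exists.

### 2.2. KKT Conditions

The following standard fact (see Clarke [10, Section 2.7]) is taken for granted in [2]. We include a proof to keep the paper self-contained.

**Lemma 1.** *If $\mathcal G$ has a finite second moment and $w$ solves (3), then there is a measurable selection $g(x,y)\in\nabla l(1-z^Tw)$ with $w/c=\int gz\,\mathrm d\mathcal G$.*

*Proof.* The selections form a bounded, closed, convex subset of $L^2(\mathcal G)$, which is weakly compact. Hence the vectors $\int gz\,\mathrm d\mathcal G$ form a compact convex set $K$. Given $v\in\mathbb R^p$, select $l'_+$ where $z^Tv\ge0$ and $l'_-$ elsewhere. For this $g$, dominated convergence shows that the derivative of the objective at $w$ in the direction $-v$ is $v^T(\int gz\,\mathrm d\mathcal G-w/c)$. This is nonnegative by minimality. So no $v$ strictly separates $w/c$ from $K$, and $w/c\in K$. □

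## 3. Properties of CaENSVM

### 3.1. Robustness to Label Noise

Let $\mathcal F$ be the distribution of $(x,y)$. We use the same assumption as [2].

**Assumption 1.** $\int\|x\|^2\,\mathrm d\mathcal F<\infty$.

Fix a point $(x_0,y_0)$, let $\Delta_{x_0,y_0}$ be the unit mass there, and put $z_0=y_0x_0$. For $0\le\epsilon<1$, let $w_\epsilon^*$ solve (3) for $\mathcal F_\epsilon=(1-\epsilon)\mathcal F+\epsilon\Delta_{x_0,y_0}$. As in [2], the influence function is defined when the following limit exists:

$$
h=\mathrm{IF}(x_0,y_0;w_0^*)=\lim_{\epsilon\to0^+}\frac{w_\epsilon^*-w_0^*}{\epsilon}.\tag{4}
$$

Write $r_\epsilon=1-z^Tw_\epsilon^*$, and let $g_\epsilon\in\nabla l(r_\epsilon)$ be any selection given by Lemma 1 for $\mathcal F_\epsilon$. The subgradient attached to the $i$-th kink is

$$
\zeta_i(\epsilon,x,y)=\begin{cases}l'_-(k_i),&r_\epsilon<k_i,\\ g_\epsilon(x,y),&r_\epsilon=k_i,\\ l'_+(k_i),&r_\epsilon>k_i.\end{cases}\tag{5}
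$$

These functions have the ranges

$$
\zeta_1\in[\tau(\theta u_1-(1-\theta)),0],\qquad \zeta_2\in[-\tau(1-\theta),1-\theta],\qquad \zeta_3\in[0,M].\tag{6}
$$

They are the intervals in [2, (36)]; the first is misprinted in [2, Theorem 1].

The difference $g_\epsilon-\zeta_i$ vanishes when $r_\epsilon=k_i$ and tends to zero as $r_\epsilon$ approaches $k_i$ from either side. Subtracting the $\zeta_i$ therefore removes all the jumps:

$$
g_\epsilon=q(r_\epsilon)+\zeta_1+\zeta_2+\zeta_3,\tag{7}
$$

where $q$ is a fixed continuous, piecewise linear function with slopes (2). In particular, $q$ is $\theta$-Lipschitz. Put

$$
Z(\epsilon)=\int yx\,(\zeta_1+\zeta_2+\zeta_3)(\epsilon,x,y)\,\mathrm d\mathcal F .
$$

Formula (2) leaves $\nabla^2l(r_0)$ undefined when $r_0$ is a kink. There we use the value on the side towards which $r_\epsilon$ moves: the right side if $z^Th<0$, and the left side otherwise. This matters only if $\mathcal F$ gives such points positive mass.

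**Theorem 1** (influence function). *Suppose that Assumption 1 holds and that the limit (4) exists. Then*

$$
\mathrm{IF}(x_0,y_0;w_0^*)=W_0^{-1}\Big(\nabla l(1-y_0x_0^Tw_0^*)\,y_0x_0-\frac1cw_0^*+\gamma_0\Big),\tag{8}
$$

*where*

$$
W_0=\frac1cI+\int xx^T\nabla^2l(1-yx^Tw_0^*)\,\mathrm d\mathcal F,\qquad
\gamma_0=\lim_{\epsilon\to0^+}\frac{Z(\epsilon)-Z(0)}{\epsilon}.\tag{9}
$$

*The limit $\gamma_0$ exists if $\nabla l(1-y_0x_0^Tw_0^*)$ is a single number. If it is an interval, the quotient in (9) stays bounded as $\epsilon\to0^+$, and each of its limit points $\gamma_0$ satisfies (8) with some element of that interval.*

*Proof.* By (7), the KKT equation for $\mathcal F_\epsilon$ is

$$
\frac{w_\epsilon^*}{c}=(1-\epsilon)\Big(\int q(r_\epsilon)z\,\mathrm d\mathcal F+Z(\epsilon)\Big)+\epsilon\, g_\epsilon(x_0,y_0)z_0 .
$$

Solving for $Z(\epsilon)$ gives

$$
Z(\epsilon)=\Big[\frac{w_\epsilon^*}{c}-\int q(r_\epsilon)z\,\mathrm d\mathcal F\Big]+\frac{\epsilon}{1-\epsilon}\Big(\frac{w_\epsilon^*}{c}-g_\epsilon(x_0,y_0)z_0\Big).\tag{10}
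$$

By (4), the quotients $(q(r_\epsilon)-q(r_0))z/\epsilon$ converge pointwise to $-\nabla^2l(r_0)zz^Th$. For small $\epsilon$ they are dominated by $\theta(\|h\|+1)\|z\|^2$. So the square bracket has right derivative $W_0h$ at $\epsilon=0$. Since $|g_\epsilon|\le M$, it follows that

$$
\frac{Z(\epsilon)-Z(0)}{\epsilon}=W_0h+\frac{w_0^*}{c}-g_\epsilon(x_0,y_0)z_0+o(1).\tag{11}
$$

The numbers $g_\epsilon(x_0,y_0)$ are bounded, and their limit points lie in $\nabla l(1-z_0^Tw_0^*)$ because $w_\epsilon^*\to w_0^*$. As $W_0\succeq I/c$ is invertible, (11) gives all the assertions. □

**Corollary 1.** *Under the hypotheses of Theorem 1,*

$$
\|\mathrm{IF}(x_0,y_0;w_0^*)\|\le\frac{1}{\lambda_{\min}(W_0)}\Big(M\|x_0\|+\frac1c\|w_0^*\|+\|\gamma_0\|\Big)<\infty.\tag{12}
$$

*The term $M\|x_0\|$ can be dropped if $1-y_0x_0^Tw_0^*\notin[u_1,u_2]$.*

*Proof.* Take norms in (8), and recall that $\nabla l$ is bounded by $M$ and vanishes outside $[u_1,u_2]$. □

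This is the bound [2, (35)], with $\lambda_{\min}(W_0)$ corrected to its reciprocal. Like that bound, it concerns one contaminating point at a time.

**Remark 1.** In [2], the correction term is printed with the derivative inside the integral:

$$
\gamma_0=\int yx\,\frac{\partial}{\partial\epsilon}(\zeta_1+\zeta_2+\zeta_3)\,\mathrm d\mathcal F\,\Big|_{\epsilon=0}.\tag{13}
$$

Whenever differentiation under the integral sign is valid, as the proof in [2] presupposes, (13) agrees with (9). Section 4 shows that otherwise (8) can fail if (13) is evaluated pointwise on the actual subgradients. The printed theorem itself asks only that the $\zeta_i$ lie in their intervals. In that weaker form, it always follows from Theorem 1.

**Corollary 2.** *Under the hypotheses of Theorem 1, there are functions $\tilde\zeta_1,\tilde\zeta_2,\tilde\zeta_3$, smooth in $\epsilon$ and with the ranges (6), for which (8) holds with $\gamma_0$ given by (13).*

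*Proof.* Let $\Sigma=\int zz^T\mathrm d\mathcal F$. Almost every $z$ lies in the range of $\Sigma$, and hence so do $Z(\epsilon)$ and $\gamma_0$. Write $\gamma_0=\Sigma v$, and take $\tilde\zeta_1=\tilde\zeta_2=0$ and $\tilde\zeta_3=\frac M2\big(1+\sin(2\epsilon z^Tv/M)\big)$. The integral in (13) is then $\Sigma v$. □

### 3.2. Bayes Rule

Fix $x$ and let $P=\mathrm{Prob}(y=+1\mid x)$. Minimizing the expected risk over measurable functions amounts to minimizing, for each $x$, the conditional risk

$$
R(\mu)=P\,l(1-\mu)+(1-P)\,l(1+\mu).\tag{14}
$$

If $P=1/2$, both labels are Bayes optimal and $R(1)=R(-1)$. Otherwise the Bayes rule is $f_C(x)=\mathrm{sign}(2P-1)$.

The proof of [2, Theorem 2] examines four ranges of $u_2$, with seven intervals of $\mu$ in each. Lin [9] instead compares $\mu$ with $-\mu$, and a criterion of this type is also used in [6]. The criterion requires $l(1-\mu)<l(1+\mu)$ for all $\mu>0$, which a cap can destroy. However, the inequality is needed only where $R<s$.

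**Theorem 2.** *If $P\ne1/2$, then $f_C(x)$ is the unique minimizer of $R$ over $\{+1,-1\}$, and every minimizer of $R$ over $\mathbb R$ has the sign $f_C(x)$.*

*Proof.* By symmetry, assume $P>1/2$. Then $R(1)=(1-P)l(2)<P\,l(2)=R(-1)$, which proves the first claim.

A minimizer $\mu\in\mathbb R$ exists, since $R$ is continuous and constant on both tails. It satisfies $R(\mu)\le R(1)<s$.

Suppose $\mu<0$. Then $|1+\mu|<1-\mu$ and $\tau\le1$ give $l_{aEN}(1+\mu)<l_{aEN}(1-\mu)$. The smaller value is below $s$ because $R(\mu)<s$, so the inequality survives capping. Hence

$$
R(\mu)-R(-\mu)=(2P-1)\big(l(1-\mu)-l(1+\mu)\big)>0,
$$

a contradiction. Suppose $\mu=0$. Then $l(1)=R(0)<s$, so $l'(1)=1$ and $R'(0)=1-2P\neq0$, again a contradiction. □

**Remark 2.** Over $\mathbb R$, the minimizer need not be $\pm1$, contrary to a claim in the proof in [2]. For $\theta=1$, $s\ge2$, and $0<P<1$, the minimum of $R$ on $[-1,1]$ is attained only at $2P-1$.

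## 4. A Synthetic Example

We now show that the derivative in (9) cannot be moved inside the integral, and that (12) cannot be made uniform in $x_0$.

Take $p=2$, $\tau=1$, $\theta=1/2$, and $c=s=12$, so that $l(u)=u^2/4+|u|/2$ for $|u|\le6$. Under $\mathcal F$, let $z=(\xi,0)^T$ with $\xi$ uniform on $[0,1]$, and let $z_0=(0,a)^T$. For $w=(t,b)^T$, the objective (3) under $\mathcal F_\epsilon$ is $A(t)+B(b)$, where

$$
A(t)=\frac{t^2}{24}+(1-\epsilon)\int_0^1l(1-t\xi)\,\mathrm d\xi,\qquad B(b)=\frac{b^2}{24}+\epsilon\, l(1-ab).
$$

Comparison with $t=0$ and $b=0$ shows that the minimizers satisfy $t_\epsilon^2\le18$ and $b_\epsilon^2\le18\epsilon$. On $|t|<5$ the cap is inactive, so $A$ is strictly convex there. For $1<t<5$,

$$
A'(t)=\frac{t}{12}-(1-\epsilon)\Big(\frac1{2t^2}-\frac t6\Big).
$$

For small $\epsilon$, we therefore have $t_\epsilon^3=6(1-\epsilon)/(3-2\epsilon)$ and $b_\epsilon=12\epsilon a\,l'(1-ab_\epsilon)$. Hence $t_0=2^{1/3}$, and the influence function exists and equals

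$$
\mathrm{IF}(x_0,y_0;w_0^*)=\big(-t_0/9,\ 12a\big)^T.\tag{15}
$$

Here $W_0=\mathrm{diag}(1/4,1/12)$, the functions $\zeta_1$ and $\zeta_3$ are constant on the support of $\mathcal F$, and $\zeta_2=\frac12\mathrm{sign}(1-t_\epsilon\xi)$ almost everywhere. We draw three conclusions.

(i) The first coordinate of $Z(\epsilon)$ is $1/(2t_\epsilon^2)$ plus a constant. So (9) gives $\gamma_0=(t_0/18,0)^T$, and (8) reproduces (15). The correction term measures the mass crossing the kink, like the Hessian of the hinge risk in [5].

(ii) For almost every $\xi$, the residual avoids the kinks and all the $\zeta_i$ are constant for small $\epsilon$. Evaluating (13) pointwise thus gives $\gamma_0=0$, and (8) would give the wrong first coordinate $-t_0/3$.

(iii) The vector (15) is unbounded as $a\to\infty$. The boundedness in [2, Corollary 1] therefore holds in the sense of (12), but not uniformly over all contaminating points.

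## 5. Conclusion

Solving the KKT equation for its step part reduces the influence function formula of the CaENSVM to identity (10) and one application of dominated convergence. The proof uses only the finite second moment and the existence of the limit that defines the influence function. It also identifies the correction term and proves that it is finite. The Bayes rule follows from a single reflection. The generalization error bound [2, Theorem 3] is independent of these results and was not revisited.
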